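# An Accuracy Threshold for Dimension Complexity

Claude

*Autonomous unpublished manuscript*

## Odd Targets and Bias-Free Depth-Two ReLU Networks on the Boolean Cube

**Abstract.** One of the VALG case studies shows that an odd function on $\{\pm1\}^n$ must be a halfspace if a bias-free depth-two ReLU network learns it under every distribution with error $\varepsilon<1/(2n+2)$. We ask what remains of this conclusion at larger errors.

Let $\mathcal H_{n,\varepsilon}$ consist of the odd functions that such networks, of any width, approximate to error $\varepsilon$ under every distribution. We prove that each of them is the sign of a polynomial of degree $1+O((\varepsilon n\log n)^2)$, so
$$\operatorname{dc}(\mathcal H_{n,\varepsilon})\le\exp\big(O((1+\varepsilon n)^2\log^3n)\big).$$
We also prove that $\operatorname{dc}(\mathcal H_{n,\varepsilon})\ge\exp((\varepsilon n)^c)$ for $(\log n)^C/n\le\varepsilon\le1/4$ and large $n$, with absolute constants $c,C>0$. The dimension complexity is therefore quasi-polynomial if and only if $\varepsilon\le\operatorname{polylog}(n)/n$. The lower bound concerns approximation, not training by SGD. It separates approximate from exact sign-rank at errors within a polylogarithmic factor of the point where Helly's theorem makes them equal.

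## 1 Introduction

The dimension complexity of a class is the least number of fixed features in which all its members are linear classifiers. Feldman, Kamath and Srebro [2] asked whether distribution-independent learning by a neural network forces this number to be small. In general it does not [4, 5].

Zhang et al. [1, §4.3.1, Perspective 3] found a regime in which it does. The odd part of a bias-free depth-two ReLU network is linear. A network that is accurate for an odd target therefore yields an accurate halfspace. If the error satisfies $2\varepsilon<1/(n+1)$ under every distribution, a Helly-type argument makes the halfspace exact.

That argument gives no information once $2\varepsilon$ reaches $1/(n+1)$. The dimension could jump to an exponential value immediately. It could also stay moderate until a much larger error, such as $n^{-1/2}$. We show that neither happens: the logarithm of the dimension is governed by the product $\varepsilon n$.

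**Contributions.** The results concern odd targets on the Boolean cube.

1. We extend the linear representation of [1] beyond its accuracy threshold. Monomials of degree $1+O((\varepsilon n\log n)^2)$ represent the targets exactly, regardless of network width or training procedure.
2. We show that for $(\log n)^C/n\le\varepsilon\le1/4$ and large $n$, every feature map for $\mathcal H_{n,\varepsilon}$ needs dimension $\exp((\varepsilon n)^c)$. Networks of width two already approximate the hard targets.
3. We deduce that the quasi-polynomial regime is exactly $\varepsilon\le\operatorname{polylog}(n)/n$. The exponents of $\varepsilon n$ in the two bounds do not match.

**Organization.** Section 2 discusses earlier work and Section 3 outlines the method. Section 4 states the results and Section 5 lists what remains open. The proofs are in Appendices A and B.

## 2 Related Work

### 2.1 Distribution-independent learning and fixed features

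Patel [3] separated distribution-free statistical query learning from dimension complexity. Barzilai [4] obtained a separation for a gradient-based algorithm, and [5] obtained one for ordinary SGD. These works construct particular learners. We study what a distribution-independent error guarantee alone implies for the architecture of [1].

### 2.2 Approximate sign-rank

Chornomaz, Moran and Waknine [6] introduced approximate sign-rank, in which the features are fixed and the halfspace may depend on the distribution. Their Helly-type bound shows that an $n$-dimensional representation with error below $1/(n+1)$ is exact. They also gave a quasi-polynomial separation from sign-rank at error $1/3$. Bindua et al. [7] gave the minimax formulation used below and proved lower bounds on approximate sign-rank.

Bun and Juvekar [8] made the separation at error $1/3$ exponential. Their bound is stronger than ours at that error, but it uses intersections of two halfspaces and does not reach vanishing errors. We know of no earlier superpolynomial separation for errors near $1/n$. We also know of no earlier nontrivial upper bound on sign-rank on the cube above the Helly threshold.

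### 2.3 Proof techniques

The upper bound uses a scaling that combines Forster's position [9] with leverage reweighting in the spirit of [12]. Its sampling step is assembled from known tools: the Kadison–Singer theorem [10], iterated as in [11], Maurey's empirical method, and uniform convergence [22]. Rational approximations of the sign function come from Newman [13] and are combined as in [14].

The lower bound follows the route from pattern matrices [15] to Forster's theorem [9, 16]. Polynomial interpolation is used to bound average margins in [8, 16] as well. Our digit gadget adapts Sherstov's moment matching [17], and the use of near-unanimous majorities is related to [18]. The local checks combine Barrington's theorem [19] with Kilian's randomization [20], for the same purpose as private circuits [21].

## 3 Method

By minimax, a target that halfspaces approximate under every distribution has a list of linear *voters* such that few of them are wrong at any given point. Both proofs work with this list.

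### 3.1 From voters to a polynomial

We rescale the voters so that their mean classifies every point at which some score is large. We then select $O(\varepsilon n\log(1/\varepsilon))$ sums of voters whose majority is always correct. A rational function computes this majority unless its margin is tiny.

A tiny margin forces an entire block of voters to be nearly zero. Since cube points are integral, it also forces the point into one of a few subspaces of codimension $\Omega(1/\varepsilon)$. We recurse on these subspaces.

### 3.2 From local checks to a sign-rank bound

For a small error, almost all voters must agree at every input. We enforce this through local checks that reveal neither the common answer nor the dissenters.

Enforcing the checks exactly would defeat Forster's method, because a low-degree polynomial would then vanish on all hard inputs. We therefore add a slack variable that can absorb a few violations. The margin is tiny near the valid inputs, and two interpolation steps spread this estimate to the uniform distribution.

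## 4 How Much Error Can an Exact Linear Representation Survive?

> **Question.** Suppose bias-free depth-two ReLU networks approximate an odd class to error $\varepsilon$ under every distribution. How large can its dimension complexity be when $2\varepsilon\ge1/(n+1)$?

**Formalized setting and preliminaries.** Let $\mathcal X=\{\pm1\}^n$. A network is a function $g(x)=\sum_j a_j\max\{0,\langle W_j,x\rangle\}$ of any finite width. Its error $\mathcal L_{\mathcal D,h}(g)$ is the probability under $\mathcal D$ that its sign differs from $h$, with a fixed label assigned to zero. As in [1], $\operatorname{dc}(\mathcal H)$ is the least dimension of one feature map in which every $h\in\mathcal H$ is a homogeneous halfspace.

The letters $c,C$ and all implied constants are absolute. We write $\mathbb E_i$ for an average over a finite list.

**Technical assumptions.** Let $\mathcal H_{n,\varepsilon}$ be the class of all $h:\mathcal X\to\{\pm1\}$ satisfying the following.

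**Assumption 1 (Oddness).** $h(-x)=-h(x)$ for every $x$.

**Assumption 2 (Distribution-independent approximation).** For every $\mathcal D$, some network $g$ has $\mathcal L_{\mathcal D,h}(g)\le\varepsilon$.

The SGD output in [1] is a sum of networks and hence a network. Every class satisfying the oddness and universal-success assumptions of [1] is therefore contained in $\mathcal H_{n,\varepsilon}$.

Call $w_1,\dots,w_N\in\mathbb R^n$ a *$\delta$-list* for a set $V$ if each $v\in V$ has $\langle w_i,v\rangle\le0$ for at most $\delta N$ indices.

**Lemma 1.** Let $h$ be odd and $V=h^{-1}(1)$. If $h\in\mathcal H_{n,\varepsilon}$, then $V$ has a $2\varepsilon$-list. If $V$ has an $\varepsilon$-list, then $h\in\mathcal H_{n,\varepsilon}$, and width two suffices.

*Proof.* Given $\mathcal D$, take a network $g$ with error at most $\varepsilon$ under the symmetrization of $\mathcal D$. We have $g(x)-g(-x)=\langle w,x\rangle$ for some $w$. If $g$ is correct at both $x$ and $-x$, then $h(x)\langle w,x\rangle>0$. So this inequality fails with $\mathcal D$-probability at most $2\varepsilon$.

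Only finitely many sign patterns occur. Minimax thus gives a distribution over vectors $w$, with rational probabilities, that fails with probability at most $2\varepsilon$ at each point. This is the required list.

Conversely, under any $\mathcal D$ some member of an $\varepsilon$-list has error at most $\varepsilon$. A linear function is a difference of two ReLUs. ∎

### 4.1 Subproblem 1: Upper Bound

**Main theory.**

**Theorem 2 (Polynomial representation).** For $n\ge2$ and $\varepsilon\ge0$, every $h\in\mathcal H_{n,\varepsilon}$ is the sign of a polynomial of degree at most $1+C(\varepsilon n\log n)^2$. Consequently,
$$\operatorname{dc}(\mathcal H_{n,\varepsilon})\le\exp\big(C(1+\varepsilon n)^2\log^3n\big).$$

This follows from a statement about arbitrary integer features.

**Theorem 3 (Integer domains).** Let $V\subset\mathbb Z^n$ be finite, with $\|v\|^2\le b$ on $V$ and $b\ge n$. Suppose $V$ has a $\delta$-list, where $1/(n+1)\le\delta\le10^{-6}$. Then some odd polynomial of degree $O((\delta n)^2\log(1/\delta)\log b)$ is positive on $V$.

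**Discussion.** Theorem 2 applies in particular to the SGD learner of [1], without its high-accuracy assumption. It gives dimension $2^{o(n)}$ for all $\varepsilon=o(n^{-1/2}\log^{-3/2}n)$. No bound is placed on the weights of the network.

**Technical role and remaining barrier.** One factor of $\varepsilon n$ counts the terms in a majority vote. The other counts the scales that a term can occupy, and integrality of the inputs is what bounds it. We do not know whether both factors are needed.

### 4.2 Subproblem 2: Lower Bound

**Main theory.**

**Theorem 4 (Lower bound for arbitrary features).** If $n\ge C$ and $(\log n)^C/n\le\varepsilon\le1/4$, then
$$\operatorname{dc}(\mathcal H_{n,\varepsilon})\ge\exp\big((\varepsilon n)^c\big).$$
The bound holds for a subclass whose members all have $\varepsilon$-lists. That subclass has $\varepsilon$-approximate sign-rank at most $n$.

Theorems 2 and 4 together give the threshold.

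**Corollary 5 (Accuracy threshold).** For any sequence $\varepsilon_n\in[0,1/4]$:

- $\operatorname{dc}(\mathcal H_{n,\varepsilon_n})\le\exp((\log n)^{O(1)})$ if and only if $\varepsilon_n\le(\log n)^{O(1)}/n$.
- $\operatorname{dc}(\mathcal H_{n,\varepsilon_n})\le\exp(n^{o(1)})$ if and only if $\varepsilon_n\le n^{-1+o(1)}$.

**Discussion.** Below error $1/(n+1)$, approximate sign-rank at most $n$ implies sign-rank at most $n$. At error $(\log n)^{C'}/n$, for a suitable constant $C'$, it implies no polynomial bound. The accuracy assumption of [1] is thus necessary, up to a polylogarithmic factor, for any polynomial bound that uses only the architecture and the error guarantee.

**Technical role and remaining barrier.** Hiding the dissenting voters costs a polynomial overhead, which determines $c$. We do not claim that SGD learns the hard targets.

## 5 Conclusion and Discussions

For odd targets on the cube and bias-free depth-two networks, $\log\operatorname{dc}(\mathcal H_{n,\varepsilon})=(\varepsilon n)^{\Theta(1)}$ throughout $(\log n)^C/n\le\varepsilon\le1/4$. Two quantitative questions remain. The first is the exact exponent, which we place between a positive constant and $2$. The second is whether the dimension is polynomial at $\varepsilon=A/n$ for each fixed $A$, where our bound is quasi-polynomial.

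## Appendix A: Proof of the Upper Bound

### A.1 Rescaling the voters

**Lemma 6.** Let $E$ be a Euclidean space of dimension $q<N$, and let $0<r<q$. Suppose every $q$ of $w_1,\dots,w_N\in E$ are linearly independent. After multiplying each $w_i$ by a positive number, $B=\mathbb E_iw_iw_i^\top$ satisfies
$$w_i^\top B^{-1}w_i\le2q,\qquad w_i^\top(I+B)^{-1}w_i\le2r,\qquad\operatorname{tr}B(I+B)^{-1}=r.$$

*Proof.* Put $B(t)=\mathbb E_ie^{t_i}w_iw_i^\top$, $\bar t=\mathbb E_it_i$, and
$$\Phi(t)=\tfrac1q\log\det B(t)+\tfrac1r\log\det(I+B(t))-2\bar t.$$
Let $t^*$ be the mean of the $q$ largest coordinates of $t$. Cauchy–Binet bounds $\log\det B(t)$ below by $qt^*$ minus a constant depending on the list. Also $\det(I+B)\ge\max\{1,\det B\}$. Up to an additive constant, therefore,
$$\Phi(t)\ge(t^*-\bar t)+\big(\tfrac qr\max\{0,\bar t\}-\bar t\big).$$
Since $r<q<N$, the right side tends to infinity with $\|t\|$. So $\Phi$ has a minimum. There, the vectors rescaled by $e^{t_i/2}$ satisfy
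$$\tfrac1qw_i^\top B^{-1}w_i+\tfrac1rw_i^\top(I+B)^{-1}w_i=2.$$
This gives both inequalities, and averaging over $i$ gives the trace. ∎

### A.2 Sampling sums and test blocks

**Proposition 7.** Let $10^4\le m\le n$ and $N\ge800n$. Let $w_1,\dots,w_N$ span $E\subseteq\mathbb R^n$, and suppose $w_i^\top B^{-1}w_i\le2n$, where $B=\mathbb E_iw_iw_i^\top$. Let $\mathcal C\subseteq[N]$ be a random set with $|\mathcal C|\le m$ and $\Pr[i\in\mathcal C]\le m/(800N)$.

Put $k=\lceil C_1(n/m)\log m\rceil$, for a large absolute $C_1$. There are outcomes $\mathcal C_1,\dots,\mathcal C_k$ and vectors $u_1,\dots,u_k$, each a sum of $m$ voters, with the following property. For every $x\in E$ having $\langle w_i,x\rangle\le0$ for at most $N/(100m)$ indices, there is $\tau>0$ such that:

1. $\langle u_a,x\rangle\ge\tau$ for at least $3k/4$ values of $a$;
2. $\max_{i\in\mathcal C_a}|\langle w_i,x\rangle|\le3n\tau$ for some $a$.

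*Proof.* Change coordinates so that $B=I$. Then $\|w_i\|^2\le2n$.

**Step 1: a random frame.** We use [10, Corollary 1.5]. Vectors of squared norm at most $\alpha$ whose outer products sum to $I$ can be split into two parts, each with sum at most $(2^{-1/2}+\sqrt\alpha)^2I$.

Suppose a set of voters has $G=\sum w_iw_i^\top\succeq2n\kappa^2I$ with $\kappa\ge5$. Apply the theorem to $G^{-1/2}w_i$. Each part has sum at least $\frac12(1-5/\kappa)G$, so it satisfies the same bound with $\kappa'=(\kappa-5)/\sqrt2$. Note that $\kappa'+13\ge(\kappa+13)/\sqrt2$.

Start from $\kappa^2=N/(2n)$ and split $j$ times, where $400\le2^{-j}N/(2n)<800$. The parameter stays at least $7$. A uniformly chosen part $R$ satisfies
$$\Pr[i\in R]\le1600n/N,\qquad G_R:=\sum_{i\in R}w_iw_i^\top\succeq nI.$$
For $i\in R$ put $g_i=G_R^{-1}w_i$. Then $\|g_i\|^2\le2/n$, and $x=\sum_{i\in R}\langle w_i,x\rangle g_i$ for all $x\in E$.

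**Step 2: the sample.** Let $u$ be a sum of $m$ independent uniform voters, with mean $\bar u$. Draw $k$ independent copies $(u_a,\mathcal C_a)$ of $(u,\mathcal C)$. Set
$$M=6400\cdot400,\quad A=24M,\quad\beta=\frac1{12M},\quad s=\Big\lceil\Big(M+\frac{3M}\beta\Big)\frac nm\Big\rceil.$$

Fix $R$ with $|R|\le6400n$. Put $c_{ai}=\langle u_a-\bar u,g_i\rangle$ and $\psi(t)=\min\{t^2,A|t|\}$. Call $i\in R$ *exceptional* if $\mathbb E_a\psi(c_{ai})>12m/n$. Call $R$ *compatible* with the sample if both conditions below hold.

- **(a)** At most $Mn/m$ indices are exceptional.
- **(b)** For every real $t$ and every combination $x'$ of at most $s$ vectors $g_i$, the sample frequencies of the events
$$t+\langle u-\bar u,x'\rangle\ge150\qquad\text{and}\qquad\max_{i\in\mathcal C}|\langle w_i,x'\rangle|\le2n$$
are within $0.05$ of their probabilities.

Each $c_{ai}$ is a sum of $m$ independent centered variables, bounded by $4$ and of variance at most $2/n$. Hence
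$$\mathbb E\prod_a\cosh(c_{ai}/A)\le e^\lambda,\qquad\lambda=\frac{2km}{A^2n}\ge\log m.$$
Use $\log\cosh t\ge\frac13\min\{t^2,|t|\}$ and Markov's inequality. An index is exceptional with probability at most $e^{-\lambda}\le1/m$. So (a) fails with probability at most $1/400$.

For (b), there are at most $m^se^{6400n/m}$ possible supports of $x'$. For each support, either event is a conjunction of at most $2m$ affine inequalities in at most $s+1$ parameters. On $2k$ sample points it has at most $\sum_{j\le s+1}\binom{4km}j$ patterns. The Vapnik–Chervonenkis inequality [22] bounds the failure probability by
$$\exp\big(O((n/m)\log(C_1m))-k/3200\big),$$
which is below $1/8$ for large $C_1$.

By averaging, we can fix a sample for which
$$\Pr_R\big[|R|\le6400n\text{ and }R\text{ is incompatible}\big]<1/4.$$

**Step 3: a sparse substitute for $x$.** Take $x$ as in the statement and put $y_i=\langle w_i,x\rangle$. Rescale $x$ so that
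$$\mathbb E_i\min\{|y_i|,1\}=400/m.$$
This is possible because more than a fraction $400/m$ of the scores are nonzero. We prove the conclusion with $\tau=1$.

With probability at least $0.99$, all $m$ summands of $\langle u,x\rangle$ are positive. The sum of their truncated absolute values has mean $400$ and variance at most $400$. Thus
$$\Pr[\langle u,x\rangle\ge200]\ge0.98.\tag{1}$$

By Markov's inequality, with probability at least $1/2$ we have both $|R|\le6400n$ and
$$\sum_{i\in R}\min\{|y_i|,1\}\le Mn/m.\tag{2}$$
Fix such an $R$ that is also compatible.

In $x=\sum_{i\in R}y_ig_i$, round each nonexceptional coefficient with $|y_i|<\beta$ independently. Replace it by $\beta\operatorname{sign}(y_i)$ with probability $|y_i|/\beta$, and by zero otherwise. Call the result $x'$, and write $z=x-x'=\sum\xi_ig_i$. Then
$$\mathbb E\xi_i=0,\quad\mathbb E\xi_i^2\le\beta|y_i|,\quad\mathbb E|\xi_i|\le2|y_i|,\quad|\xi_i|\le\beta.$$

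By (2), the expected number of nonzero nonexceptional coefficients of $x'$ is at most $Mn/(\beta m)$. Also
$$\mathbb E_\xi\mathbb E_u|\langle u-\bar u,z\rangle|\le(m\,\mathbb E\|z\|^2)^{1/2}\le(2\beta M)^{1/2}<1.$$
For the sample, use second moments on terms with $|c_{ai}|\le A$ and first moments on the others. This gives
$$\mathbb E_\xi\mathbb E_a|\langle u_a-\bar u,z\rangle|\le(12\beta M)^{1/2}+24M/A=2.$$
So some rounding has at most $s$ nonzero coefficients and satisfies
$$\mathbb E_u|\langle u-\bar u,z\rangle|+\mathbb E_a|\langle u_a-\bar u,z\rangle|\le9.\tag{3}$$

**Step 4: conclusion.** With $t=\langle\bar u,x\rangle$,
$$\langle u,x\rangle=t+\langle u-\bar u,x'\rangle+\langle u-\bar u,z\rangle.$$
By (3), the probability and the sample frequency that the last term exceeds $50$ in magnitude sum to at most $0.18$. By (1) and (b), the fraction of $a$ with $\langle u_a,x\rangle\ge100$ is at least $0.98-0.05-0.18=0.75$. This proves the first conclusion.

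At most $400N/m$ scores have $|y_i|\ge1$, so $\mathcal C$ avoids them with probability at least $1/2$. Every voter satisfies $|\langle w_i,z\rangle|\le2\beta|R|\le n$. By (b), some $\mathcal C_a$ has all its scores at $x'$ bounded by $2n$. Its scores at $x$ are then bounded by $3n$. ∎

### A.3 Small margins lie in small subspaces

For the rest of this appendix, assume the hypotheses of Theorem 3 and set
$$m=\Big\lfloor\frac1{100\delta}\Big\rfloor,\quad\rho=\Big\lfloor\frac m{3200}\Big\rfloor,\quad r=4\rho,\quad\theta=e^{-17}(2b)^{-2n/\rho}.$$

**Lemma 8.** Let $E=\operatorname{span}V$, and suppose voters in $E$ satisfy the conclusions of Lemma 6. There is a random set $\mathcal C$ of $\rho$ indices, with $\Pr[i\in\mathcal C]\le m/(800N)$, such that
$$H_{\mathcal C}=\operatorname{span}\{v\in V:|\langle w_i,v\rangle|\le\theta\text{ for all }i\in\mathcal C\}$$
always has codimension greater than $\rho/2$ in $E$.

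*Proof.* Put $a_i=(I+B)^{-1/2}w_i$. Then $\|a_i\|^2\le8\rho$, and $\mathbb E_ia_ia_i^\top\preceq I$ has trace $4\rho$. If $\dim U<\rho$, then $\mathbb E_i\operatorname{dist}(a_i,U)^2\ge3\rho$. At least a quarter of the indices therefore have squared distance at least $\rho$ from $U$.

Choose $\rho$ indices successively, each uniformly among those at squared distance at least $\rho$ from the span of the earlier choices. Each index is chosen with probability at most $4\rho/N\le m/(800N)$.

The Gram matrix of the chosen $a_i$, divided by $\rho$, has determinant at least $1$ and trace at most $8\rho$. Any product of its eigenvalues is at most $e^{8\rho}$. Hence at most $\rho/4$ eigenvalues lie below $e^{-32}$. Let $W$ have the chosen $w_i$ as columns. Since $I\succeq(I+B)^{-1}$, at least $3\rho/4$ eigenvalues of $W^\top W$ are at least $e^{-32}$.

Suppose $H_{\mathcal C}$ has codimension at most $\rho/2$, and let $P$ project onto it. By interlacing, at least $\rho/4$ eigenvalues of $W^\top PW$ are at least $e^{-32}$. Let the columns of $X$ be a basis of $H_{\mathcal C}$ chosen from its defining points. Integrality gives $\det X^\top X\ge1$. By Hadamard's inequality,
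$$\begin{aligned}(2b)^n&\ge\det\big(X^\top(I+\theta^{-2}WW^\top)X\big)\\&=\det(X^\top X)\det(I+\theta^{-2}W^\top PW)\\&\ge(e^{-32}\theta^{-2})^{\rho/4}>(2b)^n,\end{aligned}$$
a contradiction. ∎

### A.4 Constructing the polynomial

*Proof of Theorem 3.* It suffices to find, for every nonempty $V$ satisfying the hypotheses, an odd polynomial $p$ of the stated degree that is nonnegative on $V$ and positive somewhere on $V$. Indeed, induction on $|V|$ then gives $p'$ positive on the remaining zeros of $p$. A small positive multiple of $p'$ can be added to $p$.

Let $k$ be as in Proposition 7. We prove the degree bound $D_0+4kq/\rho$ by induction on $q=\dim\operatorname{span}V$, where $D_0=O(k(n/m)\log b)$. This is $O((\delta n)^2\log(1/\delta)\log b)$, as required.

Suppose $q\le r$. If $0\in\operatorname{conv}V$, then by Carathéodory's theorem $0$ is a convex combination of at most $q+1$ points of $V$. Every voter is nonpositive on one of them, so $\delta(q+1)\ge1$. This is false, so a linear form is positive on $V$.

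Now suppose $q>r$. Project the voters onto $E=\operatorname{span}V$, repeat the list until $N\ge800n$, and perturb it into general position. It remains a $\delta$-list. Apply Lemma 6, Lemma 8 and Proposition 7, and write $H_a=H_{\mathcal C_a}$.

**Case 1: the $H_a$ cover $V$.** Take a minimal subcover and single out one member $H$. Let $V'$ consist of the points of $V$ outside all the other members. It is a nonempty subset of $H$, and $\dim H<q-\rho/2$.

Multiply the inductive polynomial for $V'$ by $\operatorname{dist}(x,H_a)^2$ for each other member. The product vanishes on $V\setminus V'$, and its degree increases by at most $2k$.

**Case 2: some point of $V$ lies outside all the $H_a$.** Let $v$ be any such point. The second conclusion of Proposition 7 forces $\tau>\theta/(3n)$. So at least $3k/4$ of the values $\langle u_a,v\rangle$ exceed $\theta/(3n)$.

Choose $O((n/m)\log b)$ powers of two so that every point of $[\theta/(3n),65b^3]$ is within a factor two of one of them. With the product taken over these powers, put
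$$g(t)=\prod_j(t+2^j),\qquad\Lambda(t)=\frac{g(t)^2-g(-t)^2}{g(t)^2+g(-t)^2}.$$
The function $\Lambda$ is odd and bounded by $1$, and its denominator is even and positive. On the chosen interval $|g(-t)|\le g(t)/3$, so $\Lambda\ge4/5$ there. Define
$$F(x)=\mathbb E_a\Lambda(\langle u_a,x\rangle)+\frac{\mathbb E_i\langle w_i,x\rangle}{8b}.$$

We claim $F(v)>0$. Write $y_i=\langle w_i,v\rangle$ and $Y=\max_i|y_i|$. Lemma 6 and Cauchy–Schwarz give
$$Y^2\le2r\,v^\top(I+B)v\le2r(b+\mathbb E_iy_i^2).$$
If $Y>2b$, then $r\le b$ gives $Y^2\le4r\,\mathbb E_iy_i^2\le4rY\,\mathbb E_i|y_i|$. Since $\delta\le1/(16r)$,
$$\mathbb E_iy_i\ge\mathbb E_i|y_i|-2\delta Y\ge Y/(8r).\tag{4}$$
In all cases, then, $\mathbb E_iy_i\ge-2b$.

If $Y\le65b^2$, then $|\langle u_a,v\rangle|\le65b^3$ for all $a$, and
$$F(v)\ge\tfrac34\cdot\tfrac45-\tfrac14-\tfrac14>0.$$
If $Y>65b^2$, then (4) gives $F(v)\ge-1+Y/(64rb)>0$. This proves the claim.

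Clear the denominators of $F$ and multiply by $\prod_a\operatorname{dist}(x,H_a)^2$. The result is an odd polynomial of degree at most $D_0$. It is positive at the points of $V$ outside all the $H_a$ and zero at the others. ∎

*Proof of Theorem 2.* Apply Lemma 1 and put $\delta=2\varepsilon$. If $\delta<1/(n+1)$, the Carathéodory argument gives degree one. If $\delta>10^{-6}$, the trivial degree $n$ suffices. Otherwise apply Theorem 3 to $h^{-1}(1)$ with $b=n$. An odd polynomial positive on this set represents $h$. Finally, there are at most $(n+1)^D$ monomials of degree at most $D$. ∎

## Appendix B: Proof of the Lower Bound

Notation is local to this appendix. Let $n$ be large and $1/n\le\varepsilon\le1/4$. Take an integer $d$ with $(\log n)^3\le d\le n$, to be fixed at the end. Put $N=\lceil100d^3/\varepsilon\rceil$, and let $K=2^L$ be the least power of two with $K\ge dN$. Then $K\le n^{O(1)}$ and $L\le d$.

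### B.1 A digit gadget

A *gadget input* has $L$ low groups of $d+1$ bits, with Hamming weights $S_0,\dots,S_{L-1}$. It also has a top group of $20d$ bits, with weight $S_L$. Its value is the affine form
$$G=\sum_{l<L}2^lS_l+K(S_L-10d),\qquad|G|\le12dK.$$

For an integer $|t|\le8dK$, define a distribution $\pi_t$ as follows. Choose the low bits uniformly subject to $\sum_{l<L}2^lS_l\equiv t\pmod K$. Then choose the top group uniformly with the weight that makes $G=t$. This weight lies in $[0,20d]$.

**Lemma 9.**

1. If $p$ has degree $j\le d$, then $\mathbb E_{\pi_t}p$ is a polynomial in $t$ of degree at most $j$.
2. An input with $G=t$ is at least as likely under $\pi_t$ as under the uniform law. Under the uniform law, $\Pr[|G|>3dK]\le2e^{-d/10}$.
3. There are distributions $\nu_\sigma=(1-\eta)\pi_\sigma+\eta\nu'_\sigma$, for $\sigma=\pm1$, with $\eta\le1/(2N)$, that agree on all polynomials of degree at most $d$.

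*Proof.* Given the earlier low groups, the congruence prescribes only the parity of the next group. A nonconstant character on at most $d$ low bits therefore has mean zero, as one sees from the last group it touches.

Averaging over the top group turns $p$ into a polynomial of degree at most $j$ in the low bits and $S_L$. Moreover, $S_L$ is affine in the low bits and $t$. Averaging over the low bits proves part 1.

Part 2 follows from the definition of $\pi_t$ and Hoeffding's bound for $|S_L-10d|>d$.

For part 3, put $M=8dK\ge8d^2N$. Let $P$ have degree at most $d$ and be bounded by $1$ on the integers in $[-M,M]$. The Markov brothers' inequality gives $|P'|\le d^2\|P\|_\infty/M$ on this interval. Hence $\|P\|_\infty\le2$ and $|P(1)-P(-1)|\le1/(2N)$.

By duality, there is a signed measure $\xi$ on these integers, of total variation at most $1/(2N)$, with $P(1)-P(-1)=\int P\,d\xi$ for all $P$ of degree at most $d$. Thus $\delta_1+\xi^-$ and $\delta_{-1}+\xi^+$ have the same moments of orders $0,\dots,d$. Normalize them and mix the $\pi_t$ accordingly. ∎

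### B.2 Checking agreement without revealing it

**Lemma 10.** There is a string $z$ of $n_1=Nd^{O(1)}$ bits, containing gadget inputs $z_1,\dots,z_N$ and $d+1$ *sign shares* whose parity defines $\sigma(z)\in\{\pm1\}$. There are $O(n_1)$ constraints, each on $O(1)$ bits. Writing $T(z)$ for the number of violated constraints, the following hold.

1. Each bit other than a sign share occurs in $O(1)$ constraints.
2. At most $T+(T+1)d$ indices $i$ have $G(z_i)\ne\sigma(z)$.
3. There are distributions $Z_+$ and $Z_-$, supported on $T=0$, under which any $d$ bits have the same law. Under $Z_\sigma$, the sign shares are uniform subject to $\sigma(z)=\sigma$.

*Proof.* The *main bits* are the gadget inputs, the sign shares, and encodings of nonnegative counters $c_0,\dots,c_N$. Each counter has $\lceil\log_2(d+1)\rceil$ binary digits, and each digit is stored as the parity of $d+1$ shares. Let $\varphi_i$ be the condition
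$$c_i=c_{i-1}+\mathbf 1\{G(z_i)\ne\sigma(z)\}\quad\text{and}\quad c_i\le d.$$
A run of consecutive true conditions contains at most $d$ indices with $G(z_i)\ne\sigma(z)$.

**The constraints.** Parity, iterated addition and comparison have logarithmic-depth formulas, so $\varphi_i$ has a formula of depth $O(\log d)$. Barrington's theorem [19] gives $\ell=d^{O(1)}$ permutations $g_1,\dots,g_\ell$ of five letters, each determined by one main bit. Their product is the identity exactly when $\varphi_i$ holds.

For each main bit read by this program, introduce a chain of $\ell$ copies. Constrain the first copy to equal the original, and consecutive copies to be equal. Let $g_j$ read the $j$th copy.

Next take a grid with $\ell$ columns and $d+1$ rows of squares, with edges directed rightward and downward. Each edge stores a permutation in seven bits. Require that:

- the $j$th top edge carries $g_j$;
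- every other boundary edge carries the identity;
- the two paths around each square carry valid labels with equal products.

Use separate copies and a separate grid for each $i$. If all their constraints hold, then $g_1\cdots g_\ell$ is the identity. So at most $T$ of the conditions $\varphi_i$ fail, which proves part 2. Part 1 holds by construction.

**The main bits under $Z_\sigma$.** Choose $\mathcal B\subseteq[N]$, of size at most $d$, with probability
$$\sum_{S\supseteq\mathcal B,\ |S|\le d}(-1)^{|S\setminus\mathcal B|}\eta^{|S|}.$$
These numbers are nonnegative because $N\eta\le1/2$. Möbius inversion gives $\Pr[S\subseteq\mathcal B]=\eta^{|S|}$ for all $|S|\le d$. So they sum to one, and any $d$ membership indicators are independent.

Given $\mathcal B$, draw the $z_i$ independently, from $\nu'_\sigma$ if $i\in\mathcal B$ and from $\pi_\sigma$ otherwise. Set $c_0=0$, compute the counters, and share all hidden bits uniformly. Every $\varphi_i$ holds. Any $d$ gadget inputs are independent with law $\nu_\sigma$, and any $d$ shares are uniform and independent of them. Hence any $d$ main bits have the same law for both signs.

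**The other bits.** Fill in the copies correctly. In each grid, give the $j$th top vertex the potential $\phi=g_1\cdots g_j$. Give the other boundary vertices the identity, and the interior vertices independent uniform potentials. Label each edge $uv$ by $\phi(u)^{-1}\phi(v)$. All constraints hold.

Consider at most $d$ edges and their connected components. Given the main bits, different components have independent labels. The law of a component's labels is unchanged when all its boundary potentials are multiplied on the left by one permutation. No component meets both the top and the bottom of a grid.

If a component misses the top, all its boundary potentials are the identity. If it misses the bottom, a boundary vertex at horizontal position $j$ has potential $g_1\cdots g_j$. Its law then depends only on the $g_j$ in the columns it crosses.

Thus the conditional law of any $d$ bits of $z$ depends on at most $d$ main bits, in the same way for both signs. This proves part 3. ∎

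### B.3 The hard class

Add one more gadget input $z'$, which serves as the slack. Define
$$\begin{aligned}f(z,z')&=\operatorname{sign}\big((d+\tfrac12)\sigma(z)+KT(z)-G(z')\big),\\ \ell_i(z,z')&=(d+\tfrac12)G(z_i)+KT(z)-G(z').\end{aligned}$$
The argument of the sign is never zero. If $T>30d^2$, then $f$ and all the $\ell_i$ are positive. Otherwise, Lemma 10 shows that all but at most $61d^3\le\varepsilon N$ of the $\ell_i$ equal that argument. So at every input, at most $\varepsilon N$ indices have $f\ell_i\le0$.

Let $n_2$ be the length of $(z,z')$. Form a matrix whose rows $x$ consist of $n_2$ groups of $4096$ bits. A column $\alpha$ selects one bit from each group and specifies whether to negate it. Write $x|_\alpha$ for the resulting string, and set $\mathsf F(x,\alpha)=f(x|_\alpha)$.

**Lemma 11.** For an absolute $C_2$, if $n\ge d^{C_2}/\varepsilon$, then $\mathsf F$ is a submatrix of the matrix of odd functions on $\{\pm1\}^n$ that have $\varepsilon$-lists.

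*Proof.* For each constraint, append to $x$ an indicator for every assignment to the $O(1)$ groups that the constraint touches. This adds $O(n_2)$ bits. For fixed $\alpha$, every $\ell_i(x|_\alpha)$ is now affine in the extended string.

The valid extended strings are the Boolean solutions of integer linear equations. These say that each family of indicators sums to one and reproduces its groups. Combining the equations with rapidly growing coefficients gives one integer affine form $\Theta$ whose Boolean zeros are exactly the valid strings.

Add a sufficiently large multiple of $\Theta$ to each $\ell_i$. On an invalid string, all voters now have the sign of $\Theta$, and we use that sign as the label. Pass to $\pm1$ coordinates, homogenize with one extra coordinate, and extend the labels oddly. Pad with unused coordinates. Before padding, the number of coordinates is $Nd^{O(1)}\le d^{C_2}/\varepsilon$. ∎

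### B.4 Spreading a small margin

**Lemma 12.** Let $1\le J\le M$ be integers with $M\ge2$, and let $\phi:\{0,\dots,M\}\to[0,1]$. Suppose that, for every $j\le J$, $\phi$ is uniformly within $64^{-j}$ of a polynomial of degree at most $j$. Suppose also that $\phi\le64^{-J}$ on $\{0,\dots,J\}$. Then everywhere
$$\phi\le C\,2^{-J/\log_2(2M)}.$$

*Proof.* Consider a polynomial of degree at most $j$ that is bounded by $1$ at $j+1$ points of $[0,1]$ with gaps at least $1/(2j)$. By Lagrange interpolation, the absolute values of its coefficients sum to at most
$$\sum_{i=0}^j\frac{2^j(2j)^j}{i!\,(j-i)!}\le22^j.\tag{5}$$

Write the approximants of $\phi(t)$ as $p_j(t/M)$, and let $p_J(s)=\sum_ic_is^i$. Each $p_j-p_{j-1}$ is bounded by $2\cdot64^{1-j}$ on the grid. Applying (5) to these differences and summing over $j\ge i$ gives $|c_i|\le C2^{-i}$.

Applying (5) to $p_J(Js/M)$ at $s=0,1/J,\dots,1$ gives $|c_i|\le2^{1-J}M^i$. Use this bound for $i\le J/\log_2(2M)$ and the previous one for larger $i$. Summing proves the lemma. ∎

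**Proposition 13.** The sign-rank $r$ of $\mathsf F$ is at least $2^{\Omega(d/\log^2n)}$.

*Proof.* Forster's theorem [9] gives unit vectors $u_x,v_\alpha\in\mathbb R^r$ that represent $\mathsf F$ and satisfy $\mathbb E\langle u_x,v_\alpha\rangle^2=1/r$. Put
$$P(y)=\mathbb E\big[\langle u_x,v_\alpha\rangle\ \big|\ x|_\alpha=y\big],\qquad Q(y)=\mathbb E\big[\langle u_x,v_\alpha\rangle^2\ \big|\ x|_\alpha=y\big].$$
Then $0\le Q\le fP\le1$, and the uniform mean of $Q$ is $1/r$.

For every $j$, both $P$ and $Q$ are uniformly within $64^{-j}$ of polynomials of degree at most $j$. To see this, let $\psi$ be orthogonal to such polynomials, with $\sum_y|\psi(y)|=1$. By [15, Theorem 4.3], the spectral norm of $[2^{n_2}\psi(x|_\alpha)]$, divided by the square root of its number of entries, is
$$\max_S2^{n_2}|\hat\psi(S)|\,4096^{-|S|/2}\le64^{-j}.$$
Since the vectors have unit length, $|\sum_y\psi(y)P(y)|\le64^{-j}$. The same holds for $Q$, using their tensor squares. Linear programming duality gives the approximants.

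**Step 1: near the valid inputs.** Let $\zeta$ flip at most $c_1d$ bits of $z$, none of them a sign share. Here $c_1$ is a small absolute constant. On the support of $Z_\pm$, only constraints touching $\zeta$ can become violated. So $T(z\oplus\zeta)\le d$, and this number depends on a fixed set of at most $d/2$ bits of $z$.

For an integer $|t|\le4dK$, let $Y_{t,\sigma}$ be the law of $(z\oplus\zeta,z')$, where
$$z\sim Z_\sigma,\qquad z'\sim\pi_{KT(z\oplus\zeta)+t}.$$
Put $J_1=\lfloor d/2\rfloor$. Given $z$, the expectation of a monomial of degree at most $J_1$ depends on at most $d$ bits of $z$. By Lemma 10, $Y_{t,+}$ and $Y_{t,-}$ agree on all such monomials.

If $|t|\le d$, then $f=\sigma$ on the support of $Y_{t,\sigma}$. For these $t$,
$$\phi_\zeta(t):=\tfrac12\sum_\sigma\mathbb E_{Y_{t,\sigma}}Q\le\tfrac12\big(\mathbb E_{Y_{t,+}}P-\mathbb E_{Y_{t,-}}P\big)\le64^{-J_1}.$$

**Step 2: all slack values.** By Lemma 9(1), for each $j\le J_1$ the function $\phi_\zeta$ is within $64^{-j}$ of a polynomial in $t$ of degree at most $j$. Apply Lemma 12 separately to $t\ge0$ and $t\le0$. Since $K\le n^{O(1)}$, this gives $\phi_\zeta(t)\le2^{-\Omega(d/\log n)}$ for all $|t|\le4dK$.

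Let $\chi(\zeta)=\mathbb E\,Q(z\oplus\zeta,z')$, where $z\sim\frac12(Z_++Z_-)$ and $z'$ is independent and uniform. Every $z'$ with $|G(z')|\le3dK$ corresponds to some $|t|\le4dK$. By Lemma 9(2) and $d\ge(\log n)^3$,
$$\chi(\zeta)\le\sum_{|t|\le4dK}\phi_\zeta(t)+2e^{-d/10}\le2^{-\Omega(d/\log n)}.\tag{6}$$

**Step 3: all inputs.** The definition of $\chi$ makes sense for every $\zeta$ that avoids the sign shares. For each $j$, it is within $64^{-j}$ of a polynomial in $\zeta$ of degree at most $j$. Average over all $\zeta$ of weight $w$. By symmetrization, the resulting function $\bar\chi(w)$ has univariate approximants with the same degrees and errors.

By (6), there is $J_2=\Omega(d/\log n)$ such that $\bar\chi(w)\le64^{-J_2}$ for $w\le J_2$. Since $n_1\le n^{O(1)}$, Lemma 12 gives $\bar\chi(w)\le2^{-\Omega(d/\log^2n)}$ for every $w$.

Finally, take $\zeta$ uniform. The sign shares are already uniform, so $(z\oplus\zeta,z')$ is uniform. Hence
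$$1/r=\mathbb E\,\chi(\zeta)\le2^{-\Omega(d/\log^2n)}.\qquad∎$$

*Proof of Theorem 4.* Take $d=\lfloor(\varepsilon n)^{1/C_2}\rfloor$. If $C$ is large enough, then $d\ge(\log n)^5$. By Lemmas 1 and 11, $\mathsf F$ is a submatrix of $\mathcal H_{n,\varepsilon}$, and the targets involved have $\varepsilon$-lists. One constant feature removes the tie convention, so $\operatorname{dc}(\mathcal H_{n,\varepsilon})\ge r-1$. For large $n$, Proposition 13 gives
$$\operatorname{dc}(\mathcal H_{n,\varepsilon})\ge\exp(\sqrt d)\ge\exp((\varepsilon n)^c).\qquad∎$$

## References

1. D. Zhang, X. Tang, X. Yin, X. Chen, J. Qian, D. Zou. VALG: An agentic system for ML theory research. arXiv:2608.13060, 2026.
2. V. Feldman, P. Kamath, N. Srebro. Is the power of deep learning over linear models inherently distribution dependent? COLT, 2026.
3. S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
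4. D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
5. *Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features.* arXiv:2612.26136, 2026.
6. B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. STOC, 2025.
7. R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
8. M. Bun, M. Juvekar. $\mathrm{UPP}^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.
9. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
10. A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
11. S. Nitzan, A. Olevskii, A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.*, 2016.
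12. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
13. D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
14. R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.
15. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
16. A. Razborov, A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM J. Comput.*, 2010.
17. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.
18. A. Bouland, L. Chen, D. Holden, J. Thaler, P. Vasudevan. On the power of statistical zero knowledge. FOCS, 2017.
19. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. *J. Comput. Syst. Sci.*, 1989.
20. J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
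21. Y. Ishai, A. Sahai, D. Wagner. Private circuits: Securing hardware against probing attacks. CRYPTO, 2003.
22. V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
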